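# A SUBDIFFERENTIAL MAPPING ON $\ell_1$ WHOSE GRAPH CONTAINS NO RECTIFIABLE ARC

Claude

*Autonomous unpublished manuscript*

**On $\ell_1$, and on every separable Banach space containing a complemented copy of $\ell_1$, there is a continuously differentiable convex function whose subdifferential has no rectifiable arc in its graph. The derivative can be given any modulus of continuity $\omega$ with $\omega(s)/s\to\infty$ as $s\downarrow0$. The example is extreme. For a lower semicontinuous proper convex function on any Banach space, two points of the graph of the subdifferential can always be joined in the graph by a curve of which one component is Lipschitzian and the other has any prescribed modulus of this kind.**

Throughout, $E$ is a real Banach space, and $E\times E^*$ carries the norm $\|x\|+\|x^*\|$. For a lower semicontinuous proper convex function $f$ on $E$, the graph of the *subdifferential* $\partial f$ is the closed set

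$$G(\partial f)=\{(x,x^*)\mid f(y)\ge f(x)+\langle y-x,x^*\rangle,\ \forall y\in E\}.$$

A *curve* is a norm continuous mapping defined on $[0,1]$; it is *rectifiable* if its length is finite. If $(x(s),x^*(s))$ is a curve in $G(\partial f)$ with at least one rectifiable component, then

$$f(x(1))-f(x(0))=\int_0^1\langle dx(s),x^*(s)\rangle, \tag{1.1}$$

because the left side lies between the Stieltjes sums formed with left and with right endpoints.

Rockafellar [11] proved that $\partial f$ is maximal monotone and determines $f$ up to an additive constant. In a Hilbert space these facts have a stronger, metric form. By Minty's theorem [9], $(x,x^*)\mapsto x+x^*$ is a bi-Lipschitz mapping of $G(\partial f)$ onto the whole space. Any two points of the graph are therefore joined by a Lipschitz curve in the graph, along which $f$ is recovered by (1.1). We determine how much of this last statement holds in the generality of Rockafellar's theorems.

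Call a nondecreasing function $\omega:(0,1]\to(0,\infty)$ an *admissible modulus* if $\omega(s)\to0$ and $\omega(s)/s\to\infty$ as $s\downarrow0$. We put $\omega(0)=0$.

THEOREM A. *Let $E$ be separable and have a complemented subspace isomorphic to $\ell_1$ (for instance $E=\ell_1$ or $E=L_1[0,1]$). For every admissible modulus $\omega$ there is a strictly convex, Fréchet differentiable function $f:E\to\mathbf R$ such that*

$$\|f'(x)-f'(y)\|\le\omega(\|x-y\|)\quad\text{whenever}\quad\|x-y\|\le1,$$

*and such that every rectifiable curve in $G(\partial f)$ is constant.*

Thus $f'$, although as nearly Lipschitzian as one pleases, carries every nonconstant rectifiable curve in $E$ to a curve of infinite length. The next theorem shows that the failure cannot be any worse.

THEOREM B. *Let $f$ be a lower semicontinuous proper convex function on any Banach space, let $\varepsilon>0$, and let $\omega$ be an admissible modulus. Any two points $(x_0,x_0^*)$, $(x_1,x_1^*)$ of $G(\partial f)$ are joined by a curve in $G(\partial f)$ satisfying*

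$$\begin{aligned}\|x(s)-x(s')\|&\le(1+\varepsilon)\,\|x_1-x_0\|\,|s-s'|,\\ \|x^*(s)-x^*(s')\|&\le C\,\|x_1^*-x_0^*\|\,\omega(|s-s'|),\end{aligned}$$

*where $C$ depends only on $\varepsilon$ and $\omega$. The same is true with the roles of the two components exchanged.*

Theorem A has the following consequences. The second shows that, in the characterization of subdifferentials by cyclic monotonicity [11], finite cycles cannot be replaced by integrals over closed rectifiable curves in the graph.

COROLLARY. (a) *Every Banach space containing $\ell_1$ isomorphically carries a lower semicontinuous proper convex function $f$ such that $G(\partial f)$ is not connected by rectifiable curves.*

(b) *There is a continuous maximal monotone operator $T:\ell_1\to\ell_\infty$ which is not cyclically monotone, although every rectifiable curve in its graph is constant.*

The question is suggested by the history of [11]. As explained there, the earlier argument in [10] was incomplete because certain subgradients might become unbounded under approximation. The repair was to integrate the conjugate of $f+\frac12\|\cdot\|^2$ along segments. In a Hilbert space, these segments correspond exactly to the Lipschitz curves described above. Theorem B shows that in every Banach space one can integrate inside $G(\partial f)$ itself, with the subgradients confined to a compact set. Theorem A shows that the points and the subgradients cannot in general both have bounded variation.

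The closest earlier results known to us are topological. De Bernardi and Veselý [4] and Veselý [12] proved pathwise connectedness of sets of support points. De Bernardi [3] obtained higher connectedness properties, which under additional hypotheses extend to the domain, range and graph of $\partial f$. We know of no earlier example of a subdifferential graph that is not connected by rectifiable curves.

Our construction borrows three ideas. The duality between chains and antichains is that of Rosenthal's stopping time space [1]. The superposition of oscillations at rapidly decreasing scales is the usual device of convex integration. Finally, a rectifiable curve is forced to be nearly a solution of a differential equation which has none, in the spirit of the failure of Peano's theorem in infinite dimensions [5].

**2. Preliminary results.** Proposition 1 below is the building block for Theorem A, and Proposition 2 is the one for Theorem B. Until the end of the proof of Proposition 1, $E$ is as in Theorem A.

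Let $\mathcal T$ be the set of nonempty finite sequences of nonnegative integers, ordered by extension. We write $|\nu|$ for the length of $\nu$, and $\nu j$ for $\nu$ followed by $j$. The first term of $\nu$ is its *root*. A *signed chain* is a function $\sigma:\mathcal T\to\{-1,0,1\}$ whose support is a finite chain.

Index the unit vectors of $\ell_1$ by the countably many signed chains. By hypothesis there are an operator $P:E\to\ell_1$ with $\|P\|\le1$ and vectors $e_\sigma\in E$ with $M=\sup\|e_\sigma\|<\infty$, such that $Pe_\sigma$ is the unit vector of index $\sigma$. Define $u_\nu\in E^*$ by $u_\nu(x)=\sum_\sigma\sigma(\nu)(Px)_\sigma$. A chain and an antichain have at most one common element, so

$$u_\nu(e_\sigma)=\sigma(\nu),\qquad \sum_{\nu\in\mathcal A}|u_\nu(x)|\le\|x\|\quad\text{for every antichain }\mathcal A. \tag{2.1}$$

Choose $t_0,t_1,\ldots$ in $E^*$ separating the points of $E$, with $\sum\|t_n\|^2\le1$. Let $\lambda_1,\lambda_2,\ldots$ enumerate the functionals $x\mapsto\sum_{j\ge k}u_{\nu j}(x)$, where $\nu\in\mathcal T$ and $k\ge1$. Put

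$$\|x\|_H^2=\sum_n t_n(x)^2+\sum_\nu2^{-|\nu|}u_\nu(x)^2+\sum_i2^{-i}\lambda_i(x)^2\le3\|x\|^2. \tag{2.2}$$

The completion $H$ of $E$ in this norm is a separable Hilbert space. All the functionals just listed extend continuously to $H$.

A subset of $E$ will be called *open* if it is open for $\|\cdot\|_H$. Unmarked norms and Lipschitz constants refer to the original norm. Let $\mathcal C$ be the class of $C^2$ functions on $H$ which are bounded together with their first two derivatives.

A *unit curve* is a curve $x$ in $E$ with Lipschitz constant at most $1$. It has a derivative $\dot x(s)$ in $H$ for almost every $s$. When a unit curve is under consideration, we write $F$ for $F(x(s))$ and $\dot F$ for its derivative in $s$. By (2.1),

$$\sum_{\nu\in\mathcal A}|\dot u_\nu|\le1\quad\text{for all antichains }\mathcal A,\text{ wherever }\dot x\text{ exists}. \tag{2.3}$$

Given an $H$-continuous linear functional $\tau$, we call a set $N\subset E$ *$\tau$-negligible* if, for every unit curve, $\dot\tau(s)=0$ for almost every $s$ such that $x(s)\in N$.

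We shall repeatedly integrate by parts in the following way. Let $b$ and $v$ be Lipschitz functions on $[0,1]$, and let $\gamma$ be a continuous periodic function of mean zero, with primitive $\Gamma$. Then, for $d>0$ and any interval $I\subset[0,1]$,

$$\Big|\int_I b\,\gamma(v/d)\,\dot v\,ds\Big|\le d\,\sup|\Gamma|\,(2\sup|b|+\operatorname{Lip}b). \tag{2.4}$$

LEMMA 1. (a) *For every open $V\subset E$ there is a sequence $\eta_i\in\mathcal C$, with $0\le\eta_i\le1$ and $\eta_i=0$ on $E\setminus V$, such that the sets $\{\eta_i=1\}$ cover $V$.*

(b) *Let $O_1\subset O_2\subset\cdots$ be open. There are $\chi_j\in\mathcal C$ with $0\le\chi_j\le1$, $\sum_j\chi_j\le3$ and $\chi_j=0$ on $E\setminus O_j$, such that the interiors of the sets $\{\chi_j=1\}$ cover $\bigcup O_j$.*

*Proof.* For (a), use smooth radial bump functions and the Lindelöf property.

For (b), let $\eta_{k1},\eta_{k2},\ldots$ be given by (a) for $O_k$. Put $F_j=\sum_{k,i\le j}\eta_{ki}$, with $F_j=0$ for $j\le0$. Take a smooth nondecreasing $\alpha$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$, and let

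$$\chi_j=\alpha(2^jF_j)-\alpha(2^{j-3}F_{j-3}).$$

The $F_j$ increase with $j$, so $\chi_j\ge0$, and $\sum\chi_j$ telescopes to at most $3$. If $x\in\bigcup O_k$, there is a first $j$ with $2^jF_j(x)>2$. Then $2^{j-3}F_{j-3}(x)\le1/2$, so $\chi_j=1$ near $x$. ∎

LEMMA 2. *Let $V_0,V_1,\ldots$ be open, and let $\tau$ be an $H$-continuous linear functional. There are disjoint open sets $\Omega_j\subset V_j$ such that $\bigcup V_j\setminus\bigcup\Omega_j$ is $\tau$-negligible.*

*Proof.* The Weierstrass function

$$W(\xi)=\tfrac12+\sum_{k\ge1}10^{-k}\cos(1000^k\xi)$$

takes its values in $(0,1)$. We first check that $\{x\in E\mid\eta(x)=W(\tau(x))\}$ is $\tau$-negligible for each $\eta\in\mathcal C$.

Otherwise there is a unit curve for which $S=\{s\mid\eta=W(\tau),\ \dot\tau\ne0\}$ has a density point $s_0\in S\cap(0,1)$. Let $I_k$ be the interval with left endpoint $s_0$ and length $2\pi\,1000^{-k}/|\dot\tau(s_0)|$. On $I_k$, the function $1000^k\tau$ differs by $o(1)$ from an affine function running through one period of the cosine. Also, $S$ fills a proportion $1-o(1)$ of $I_k$. For large $k$ there are consequently two points of $S\cap I_k$ at which the values of $\cos(1000^k\tau)$ differ by at least $1$, and those of $\tau$ by at most $7\cdot1000^{-k}$. The values of $W(\tau)$ there differ by at least

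$$10^{-k}(1-7/99-2/9)>10^{-k}/2.$$

Those of $\eta$ differ by $O(1000^{-k})$, a contradiction.

Now arrange in one sequence $\eta_i$ the functions given by Lemma 1(a) for all the $V_j$, with $\eta_i$ belonging to $V_{j(i)}$. The sets

$$U_i=\{x\in E\mid \eta_i>W(\tau),\ \text{and }\eta_l<W(\tau)\text{ for all }l<i\}\subset V_{j(i)}$$

are open and disjoint. At a point of $\bigcup V_j$ there is a first $i$ with $\eta_i\ge W(\tau)$, and the point lies in $U_i$ unless equality holds. It suffices to take $\Omega_j=\bigcup_{j(i)=j}U_i$. ∎

In the next proposition, $K$ is an absolute constant. The point of (d) is that $\tau$ can advance along a curve in $\Omega$ only at a proportional cost, measured by the integral of $R$.

PROPOSITION 1. *Let $\nu\in\mathcal T$, let $\Omega\subset E$ be open, let $\tau$ be an $H$-continuous linear functional with $\|\tau\|\le1$, and let $\rho,\varepsilon_1,\varepsilon_2,\ldots$ be positive. Write $u_j=u_{\nu j}$ and $\varphi_j=u_j+\tau$. There exist functions $\chi_j,g_j\in\mathcal C$ and continuous functions $w_j$ $(j\ge1)$, and disjoint open sets $\Omega_j\subset\Omega$ $(j\ge0)$, with the following properties on $E$.*

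(a) *For $j\ge1$, one has $0\le\chi_j\le1$, $\chi_j=1$ on $\Omega_j$, and $\chi_j=0$ outside $\Omega\cap\{|u_j|<\rho\}$. Moreover $\sum\chi_j\le3$ and $-\chi_j/5\le w_j\le K\chi_j$.*

(b) *One has $|g_j|\le\varepsilon_j$ and $\|g_j'\|\le\varepsilon_j$, and for $y,\tilde y\in H$,*

$$|g_j''(x)(y,\tilde y)-w_j(x)\varphi_j(y)\varphi_j(\tilde y)|\le\varepsilon_j\|y\|_H\|\tilde y\|_H.$$

(c) *The set $\Omega\setminus\bigcup\Omega_j$ is $\tau$-negligible.*

(d) *For each unit curve there are bounded measurable functions $\Phi$ and $A$ on $[0,1]$, with $1/12\le A\le K$ and with $\Phi(s)=0$ when $x(s)\notin\Omega$, such that*

$$\Big|\int_I\Phi\,ds\Big|\le2\sum_j\varepsilon_j\quad\text{for every interval }I\subset[0,1],$$

*and $|\Phi-A\dot\tau|\le KR$ for almost every $s$ with $x(s)\in\Omega$. Here*

$$R=\begin{cases}|\dot u_j+w_j\dot\varphi_j|+\sum_{i\ge1,\,i\ne j}|\dot u_i|&\text{if }x(s)\in\Omega_j,\ j\ge1,\\[2pt] \sum_{i\ge1}|\dot u_i|&\text{otherwise.}\end{cases}$$

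*Proof. Step 1: a stopped sum of oscillations.* For $k\ge1$ and $x\in E$ put

$$v_k(x)=\sum_{j\ge k}u_j(x)-\frac{\tau(x)}8,\qquad \theta_k(x)=\min\{1,k\operatorname{dist}_H(x,E\setminus\Omega)\},\qquad c_k=1+\frac1k,$$

with $\theta_k=1$ if $\Omega=E$. Along a unit curve, (2.3) permits termwise differentiation and gives

$$\dot v_k=\sum_{j\ge k}\dot u_j-\dot\tau/8\ \longrightarrow\ -\dot\tau/8\quad\text{boundedly almost everywhere}. \tag{2.5}$$

Let $\beta_k:\mathbf R\to[0,1]$ be Lipschitzian, equal to $1$ on $[-c_{k+1},c_{k+1}]$ and to $0$ outside $(-c_k,c_k)$. Starting from $p_0=0$, define

$$b_k=4\theta_k\beta_k(p_{k-1}),\qquad p_k=p_{k-1}+b_k\cos(v_k/d_k).$$

All these functions are Lipschitzian for $\|\cdot\|_H$. We choose each $d_k>0$ so small that

$$d_k(8+\operatorname{Lip}b_k)\le\varepsilon_k,\qquad d_k(1+\operatorname{Lip}p_{k-1})\le1/k. \tag{2.6}$$

The $p_k$ vanish outside $\Omega$. Also $|p_k|\le6$, since $b_k\ne0$ implies $|p_{k-1}|<2$.

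On the open set $P_k=\{|p_k|>c_{k+1}\}\subset\Omega$ we have $b_{k+1}=0$. Hence $P_k\subset P_{k+1}$, and $p_l=p_k$ on $P_k$ for all $l\ge k$. Let $O=\bigcup P_k$, and define $p=p_k$ on $P_k$ and $p=0$ outside $O$. On $O$, the function $p$ is $H$-continuous and $1<|p|\le6$.

*Step 2: the set $\Omega\setminus O$ is $\tau$-negligible.* Take a continuous $2\pi$-periodic function $\gamma$ of mean one which vanishes where $\cos\xi\le3/4$. Take a Lipschitz function $\mu:\mathbf R\to[0,1]$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. Set

$$\Theta_k=\mu(p_{k-1})\,[1-\gamma(v_k/d_k)]+(1-\mu(p_{k-1}))\,[1-\gamma(\pi+v_k/d_k)].$$

Let $x\in\Omega\setminus O$, and let $k$ be so large that $\theta_k(x)=1$. We claim that $\Theta_k(x)=1$.

Suppose that $p_{k-1}>-1$ and $\cos(v_k/d_k)>3/4$ at $x$. If $p_{k-1}\le c_{k+1}$, then $b_k=4$ and $p_k>2$. If $p_{k-1}>c_{k+1}$, then $p_k\ge p_{k-1}>c_{k+1}$. In either case $x\in P_k$, which is false. Thus $\mu(p_{k-1})\gamma(v_k/d_k)=0$ at $x$. Symmetrically, $(1-\mu(p_{k-1}))\gamma(\pi+v_k/d_k)=0$. This proves the claim.

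Along a unit curve, (2.4) and (2.6) give $\int_I\Theta_k\dot v_k\,ds\to0$ for every interval $I$. The $\Theta_k$ are uniformly bounded, so by (2.5) we have $\int_S\Theta_k\dot\tau\,ds\to0$, first for intervals $S$ and then for all measurable $S$. If $x(S)\subset\Omega\setminus O$, the claim and dominated convergence yield $\int_S\dot\tau\,ds=0$. Hence $\Omega\setminus O$ is $\tau$-negligible.

*Step 3: the functions and the sets.* The open sets

$$L=\{\xi\mid\operatorname{dist}(\xi,\mathbf Z)>1/800\},\qquad D=\{\xi\mid\operatorname{dist}(\xi,\mathbf Z)<1/400\}$$

cover $\mathbf R$. Fix, once and for all, smooth $1$-periodic functions $\psi$ and $\kappa$ such that

$$\psi''\ge-\tfrac15,\quad\psi''=-\tfrac15\text{ on }L;\qquad\int_0^1\kappa=0,\quad\kappa\ge-\tfrac1{100},\quad\kappa\ge1\text{ on }D.$$

Both $\psi''$ and $\kappa$ are obtained by adding a suitable periodic bump to a negative constant.

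The sets $O_j=P_j\cap\{\sup_{i\ge j}|u_i|<\rho\}$ are open by (2.2). They increase to $O$, since $u_i(x)\to0$ for each $x$. Let $\chi_j$ be given by Lemma 1(b), and let $X_j\subset O_j$ be the interior of $\{x\in E\mid\chi_j(x)=1\}$. Define

$$g_j=r_j^2\chi_j\psi(\varphi_j/r_j),\qquad w_j=\chi_j\psi''(\varphi_j/r_j),\qquad\kappa_j=\chi_j\kappa(\varphi_j/r_j).$$

As $r_j\downarrow0$, the quantities $g_j$, $g_j'$ and $g_j''-w_j\,\varphi_j\otimes\varphi_j$ tend to zero uniformly on $H$. We may therefore fix $r_j>0$ so small that (b) holds and that, by (2.4),

$$\Big|\int_I\kappa_j\dot\varphi_j\,ds\Big|\le\varepsilon_j \tag{2.7}$$

for all unit curves and intervals $I$.

The set $O$ is the union of the open sets

$$\begin{aligned}V_0&=\{p<0\}\cup\bigcup_{j\ge1}\big(X_j\cap\{\varphi_j/r_j\in D\}\big),\\ V_j&=\{p>0\}\cap X_j\cap\{\varphi_j/r_j\in L\}\qquad(j\ge1).\end{aligned}$$

Let $\Omega_j\subset V_j$ be given by Lemma 2. Then (a) holds, and (c) follows from Step 2.

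*Step 4: proof of* (d). Given a unit curve, put

$$\Phi=\sum_{i\ge1}(p_i+\kappa_i)\dot u_i+\Big(\sum_{i\ge1}\kappa_i-\frac p8\Big)\dot\tau. \tag{2.8}$$

This is bounded and vanishes when $x(s)\notin\Omega$. By (2.5),

$$\sum_{k=1}^N b_k\cos(v_k/d_k)\,\dot v_k=\sum_{k=1}^N(p_k-p_{k-1})\dot v_k=\sum_{i\ge1}p_{\min(i,N)}\dot u_i-\frac{p_N}8\dot\tau.$$

By (2.3) and Step 2, the right side converges boundedly almost everywhere to $\sum p_i\dot u_i-p\dot\tau/8$. The rest of $\Phi$ is the boundedly convergent series $\sum\kappa_i\dot\varphi_i$. The bound on $\int_I\Phi$ now follows from (2.4), (2.6) and (2.7).

It remains to define $A$. Note that $\kappa_i\ge-\chi_i/100$ and $\sum\chi_i\le3$.

If $x(s)\in\Omega_0$, take $A=\sum\kappa_i-p/8$. Either $p<-1$, in which case $A\ge1/8-3/100$, or some $\kappa_j\ge1$, in which case $A\ge1-3/100-6/8$. Both bounds exceed $1/12$.

If $x(s)\in\Omega_j$ with $j\ge1$, then $p_j=p>1$ and $w_j=-1/5$, so that

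$$\dot u_j=\tfrac14\dot\tau+\tfrac54(\dot u_j+w_j\dot\varphi_j).$$

Substitute this in (2.8), and let $A$ be the resulting coefficient of $\dot\tau$:

$$A=\frac p8+\frac{\kappa_j}4+\sum_i\kappa_i\ge\frac18-\frac1{400}-\frac3{100}>\frac1{12}.$$

For all other $s$ put $A=1/12$. By (c), $\dot\tau=0$ at almost every such $s$ with $x(s)\in\Omega$.

In every case $A$ is bounded above by an absolute constant, and $|\Phi-A\dot\tau|\le\frac54(6+\sup|\kappa|)R$ for almost every $s$ with $x(s)\in\Omega$. ∎

Now let $E$ be arbitrary. For $z=(x,x^*)$ and $\lambda>0$ write

$$q(z)=\langle x,x^*\rangle,\qquad\|z\|_\lambda^2=\lambda^{-1}\|x\|^2+\lambda\|x^*\|^2.$$

PROPOSITION 2. *Let $f$ be a lower semicontinuous proper convex function on $E$, and let $z,\bar z\in G(\partial f)$. Given $Q>q(\bar z-z)$, $\lambda>0$ and an integer $N\ge2$, there are points $z=z_0,z_1,\ldots,z_N=\bar z$ of $G(\partial f)$ such that*

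$$\sum_{i=0}^{N-1}\Big\|z_{i+1}-z_i-\frac{\bar z-z}N\Big\|_\lambda^2\le\frac{18Q}N. \tag{2.9}$$

*Proof.* We use a known approximate form of Minty's theorem (cf. Gossez [6]). For $(a,a^*)\in E\times E^*$ and $\delta>0$, there is $n\in E\times E^*$ with

$$(a,a^*)+n\in G(\partial f),\qquad q(n)+\tfrac12\|n\|_\lambda^2\le\delta. \tag{2.10}$$

To recall the proof, the function $F(x)=f(x)-\langle x,a^*\rangle+\|x-a\|^2/(2\lambda)$ is bounded below and has bounded sublevel sets. The Brøndsted–Rockafellar lemma [2] provides, within distance $r$ of any $r^2$-minimizer, a point having a subgradient of norm at most $r$. So there are a bounded sequence $x_k$ and $e_k^*\in\partial F(x_k)$ with $e_k^*\to0$. By the sum rule, $e_k^*=x_k^*-a^*+y_k^*$, where $x_k^*\in\partial f(x_k)$ and

$$\langle x_k-a,y_k^*\rangle=\tfrac12\|(x_k-a,y_k^*)\|_\lambda^2.$$

The $y_k^*$ are bounded, and $n=(x_k-a,e_k^*-y_k^*)$ satisfies (2.10) for large $k$.

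Suppose that $z_i$ has been chosen, and put $k=N-i$ and $d_i=(\bar z-z_i)/k$. If $k\ge2$, apply (2.10) at $z_i+d_i$ to obtain $z_{i+1}=z_i+d_i+n_i\in G(\partial f)$. If $k=1$, put $n_i=0$ and $z_N=\bar z$.

For $k\ge2$ we have $d_{i+1}=d_i-n_i/(k-1)$. Since $q$ is a quadratic form,

$$q(d_i+n_i)+(k-1)q(d_{i+1})=k\,q(d_i)+\frac k{k-1}\,q(n_i).$$

The first term is nonnegative by monotonicity. Hence

$$\tfrac12\|n_i\|_\lambda^2\le k\,q(d_i)-(k-1)q(d_{i+1})+2\delta.$$

Sum over $i$, using $q(d_{N-1})\ge0$ and $Nq(d_0)=q(\bar z-z)/N$. If $\delta$ is small enough, we obtain $\sum\|n_i\|_\lambda^2\le2Q/N$.

Finally,

$$z_{i+1}-z_i-d_0=n_i-\sum_{l<i}\frac{n_l}{N-l-1}.$$

The dual form of Hardy's inequality [7, Th. 331] states that $\sum_{k\ge1}(\sum_{r\ge k}a_r/r)^2\le4\sum a_r^2$ for $a_r\ge0$. Apply it with $a_r=\|n_{N-1-r}\|_\lambda$ for $1\le r<N$, and $a_r=0$ otherwise. It shows that the left side of (2.9) is at most $(1+2)^2\sum\|n_i\|_\lambda^2$. ∎

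**3. Proofs of Theorems A and B.** For Theorem A we apply Proposition 1 at every node of $\mathcal T$. A curve along which $t_n$ advances will incur a cost of order $1/m$ at level $m$. On the other hand, (2.1) bounds the total cost if both $x$ and $f'(x)$ are Lipschitzian.

*Proof of Theorem* A. *Step 1: the function.* Choose $\rho_m>0$ such that

$$\rho_1\le\tfrac12,\qquad\rho_{m+1}\le\tfrac12\rho_m,\qquad\omega(d)\ge md\quad\text{for }0<d\le\rho_m.$$

Choose $\varepsilon_\nu>0$ with $\sum_{|\nu|=m}\varepsilon_\nu\le\rho_m$. In particular $\sum_\nu\varepsilon_\nu\le1$.

Put $\Omega_\nu=E$ when $|\nu|=1$. If $\Omega_\nu$ has been defined, and $\nu$ has root $n$ and length $m$, apply Proposition 1 with

$$\Omega=\Omega_\nu,\qquad\tau=t_n/m,\qquad\rho=\rho_{m+1},\qquad\varepsilon_j=\varepsilon_{\nu j}.$$

Denote the resulting objects by $\Omega_{\nu j}$ $(j\ge0)$ and $\chi_{\nu j},g_{\nu j},w_{\nu j}$ $(j\ge1)$. For $j\ge1$ put $\tau_{\nu j}=t_n/m$. At the remaining nodes, those of length one or ending in $0$, let $\chi_\nu,g_\nu,w_\nu,\tau_\nu$ be zero. In all cases put $\varphi_\nu=u_\nu+\tau_\nu$.

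The sets $\Omega_\nu$ with a given root and length are disjoint, and $3\sum m^{-2}<5$. It follows from (a) that, for $x,y\in E$,

$$\sum_\nu\chi_\nu(x)\tau_\nu(y)^2\le5\|y\|_H^2,\qquad\sum_\nu\chi_\nu(x)\|\tau_\nu\|^2\le5. \tag{3.1}$$

Let $h_m$ be a $C^2$ function on $\mathbf R$ with $h_m(0)=h_m'(0)=0$ and $0\le h_m''\le1$, such that $h_m''=1$ on $[-\rho_m,\rho_m]$ and $h_m''=0$ outside $[-2\rho_m,2\rho_m]$. Define

$$f(x)=2\|x\|_H^2+\sum_{m\ge1}f_m(x),\qquad f_m(x)=\sum_{|\nu|=m}\big[h_m(u_\nu(x))+g_\nu(x)\big]. \tag{3.2}$$

The function required by the theorem will be a small positive multiple of $f$.

*Step 2: smoothness.* Each level of $\mathcal T$ is an antichain, and $|h_m'|\le2\rho_m$. By (2.1) and (b), the series in (3.2) and their termwise directional derivatives converge absolutely. The finite partial sums of $f_m$ have first derivatives of norm at most $3\rho_m$.

Their second derivatives are bounded on $E\times E$ by an absolute constant $C_1$. This follows from (a), (b), (2.1), (2.2) and the Cauchy–Schwarz inequality, because (3.1) gives

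$$\sum_{|\nu|=m}\chi_\nu(x)\varphi_\nu(y)^2\le12\|y\|^2.$$

Passing to the limit, we see that $f_m$ is Fréchet differentiable, with $\|f_m'\|\le3\rho_m$ and $\operatorname{Lip}f_m'\le C_1$. Hence $f$ is Fréchet differentiable.

Let $d=\|x-y\|\in(0,1]$, and let $N$ be the number of indices $m$ with $\rho_m\ge d$. Then

$$\|f'(x)-f'(y)\|\le12d+\sum_m\min\{C_1d,6\rho_m\}\le24d+C_1Nd.$$

Here $Nd\le\omega(d)$, and $d/\omega(d)$ is bounded on $(0,1]$. So the right side is at most a constant times $\omega(d)$.

*Step 3: convexity.* For finite $F\subset\mathcal T$, let $f_F$ be the sum of $2\|x\|_H^2$ and the terms of (3.2) with $\nu\in F$. By (a), $h_{|\nu|}''(u_\nu)\ge\chi_\nu$ and $w_\nu\ge-\chi_\nu/5$. Using (b), (3.1) and $\varphi_\nu^2\le2u_\nu^2+2\tau_\nu^2$, we find

$$\begin{aligned}f_F''(x)(y,y)&\ge3\|y\|_H^2+\sum_{\nu\in F}\chi_\nu(x)\big[\tfrac35u_\nu(y)^2-\tfrac25\tau_\nu(y)^2\big]\\ &\ge\|y\|_H^2+\tfrac35\sum_{\nu\in F}\chi_\nu(x)u_\nu(y)^2.\end{aligned}$$

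Integrating along a segment and letting $F$ increase to $\mathcal T$, we obtain

$$\langle y,f'(x+y)-f'(x)\rangle\ge\|y\|_H^2+\tfrac35\sum_\nu u_\nu(y)^2\int_0^1\chi_\nu(x+ry)\,dr. \tag{3.3}$$

In particular $f$ is strictly convex, and $G(\partial f)$ is the graph of $f'$.

*Step 4: an upper bound along chains.* Suppose that $G(\partial f)$ contains a nonconstant rectifiable curve. Parametrize a short piece of it proportionally to arc length. This gives a nonconstant unit curve $x(s)$ such that $f'(x(s))$ also has Lipschitz constant at most $1$.

Apply (3.3) to $x(s)$ and $y=x(s')-x(s)$, divide by $(s'-s)^2$, and let $s'\to s$. By Fatou's lemma, $\sum\chi_\nu\dot u_\nu^2\le5/3$ almost everywhere. With (3.1) this gives $\sum\chi_\nu\dot\varphi_\nu^2\le14$. By (a), (3.1) and the Cauchy–Schwarz inequality, there is then a constant $C_2$ with

$$\sum_\nu|w_\nu\dot\varphi_\nu|\,\|\tau_\nu\|\le C_2\quad\text{almost everywhere}. \tag{3.4}$$

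Put

$$\zeta_\nu=h_{|\nu|}''(u_\nu)\,\dot u_\nu+w_\nu\dot\varphi_\nu.$$

For a signed chain $\sigma$, differentiate the series for $\langle e_\sigma,f'(x(s))\rangle$ term by term. This is legitimate: by (b), (3.4) and the finiteness of the support of $\sigma$, the absolute values of the derivatives have an essentially bounded sum. Since $u_\nu(e_\sigma)=\sigma(\nu)$, we get

$$\frac d{ds}\langle e_\sigma,f'(x(s))\rangle=\sum_\nu\sigma(\nu)\zeta_\nu+\sum_\nu w_\nu\dot\varphi_\nu\,\tau_\nu(e_\sigma)+r_\sigma(s).$$

The remainder $r_\sigma$ comes from $2\|x\|_H^2$ and the errors in (b), so that $|r_\sigma|\le5\|\dot x\|_H\|e_\sigma\|_H\le15M$. The left side is at most $M$ in absolute value. There are only countably many $\sigma$, and their signs are arbitrary. Hence, for almost every $s$,

$$\sum_{\nu\in\mathcal B}|\zeta_\nu(s)|\le C_3:=(16+C_2)M\quad\text{for every chain }\mathcal B. \tag{3.5}$$

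*Step 5: the contradiction.* Fix $n$ such that $t=t_n$ is not constant on the curve. For each $\nu$ with root $n$, let $\Phi_\nu,A_\nu,R_\nu$ be given by Proposition 1(d).

For given $s$, the nodes $\nu$ with root $n$ and $x(s)\in\Omega_\nu$ form a finite or infinite chain $\nu_1,\nu_2,\ldots$, with $|\nu_m|=m$. By (c), this chain is infinite for almost every $s$ with $\dot t(s)\ne0$.

Consider $\sum_mR_{\nu_m}(s)$. Its terms of the form $|\dot u_\nu|$ belong to immediate successors of the $\nu_m$ which are not themselves on the chain. These successors form an antichain. Each remaining term is $|\zeta_{\nu_{m+1}}|$ for some $m$, since $h_{m+1}''(u_{\nu_mj})=1$ on $\Omega_{\nu_mj}$ for $j\ge1$. Thus (2.3) and (3.5) give

$$\sum_mR_{\nu_m}(s)\le1+C_3\quad\text{almost everywhere}.$$

Let $\Phi^m(s)=\Phi_{\nu_m}(s)$ and $A^m(s)=A_{\nu_m}(s)$ if $\nu_m$ exists. Otherwise let $\Phi^m(s)=0$ and $A^m(s)=1/12$. Then

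$$\sum_m\Big|\Phi^m-\frac{A^m\dot t}m\Big|\le K(1+C_3)\quad\text{almost everywhere}. \tag{3.6}$$

The bounded function $\Phi^m$ is the sum of the disjointly supported functions $\Phi_\nu$ with root $n$ and length $m$. Therefore $\sum_m|\int_I\Phi^m\,ds|\le2\sum_\nu\varepsilon_\nu\le2$ for every interval $I$. Since $1/12\le A^m\le K$, integration of (3.6) yields

$$\Big(\sum_{m=1}^N\frac1m\Big)\int_I\Big(\frac{\dot t^{\,+}}{12}-K\dot t^{\,-}\Big)ds\le2+K(1+C_3)\quad\text{for all }N. \tag{3.7}$$

By reversing the curve at the outset if necessary, we may assume that $\dot t>0$ on a set of positive measure. Lebesgue's differentiation theorem then provides an interval $I$ for which the integral in (3.7) is positive. This contradicts the divergence of the harmonic series. ∎

*Proof of the Corollary.* For (a), apply Theorem A on a closed subspace $Y$ isomorphic to $\ell_1$, and extend the function by $+\infty$. The new graph consists of the pairs $(x,x^*)$ with $x\in Y$ and $x^*|_Y=f'(x)$. Restriction to $Y$ does not increase norms, so $x$ is constant along every rectifiable curve in this graph.

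For (b), let $T=f'+S$, where $S:\ell_1\to\ell_\infty$ is a nonzero bounded linear operator with $\langle x,Sx\rangle=0$ for all $x$. Being monotone, continuous and everywhere defined, $T$ is maximal monotone. Its graph is a bi-Lipschitz image of $G(\partial f)$.

If $T$ were cyclically monotone, it would be the derivative of a convex function $g$, by [11, Th. B] and continuity. Then $(g-f)'=S$, so $g-f$ would be constant along every ray from the origin. This would force $S=0$. ∎

*Proof of Theorem* B. If $x_0=x_1$ or $x_0^*=x_1^*$, the segment between the two points lies in the graph and has the required properties. Assume therefore that $\alpha_0=\|x_1-x_0\|$ and $\beta_0=\|x_1^*-x_0^*\|$ are positive.

We first describe a refinement. Let two points of $G(\partial f)$ be attached to the ends of an interval of length $T$. Suppose that their first components differ in norm by at most $\alpha T$ and their second components by at most $\beta T$, where $\alpha,\beta>0$. Given $0<\eta<1$, apply Proposition 2 with

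$$Q=2\alpha\beta T^2,\qquad\lambda=\eta^2\alpha/(36\beta).$$

By the Cauchy–Schwarz inequality, the increments $(\Delta_i,\Delta_i^*)=z_{i+1}-z_i$ satisfy

$$\sum\|\Delta_i\|\le(1+\eta)\alpha T,\qquad\sum\|\Delta_i^*\|\le(1+36/\eta)\beta T. \tag{3.8}$$

By (2.9), they also tend to zero uniformly as $N\to\infty$. Put

$$\alpha'=\frac{1+\eta}{1-\eta}\,\alpha,\qquad\beta'=\frac{74}{\eta^2}\,\beta.$$

The numbers $\|\Delta_i\|/\alpha'+\|\Delta_i^*\|/\beta'$ have sum less than $T$. Add the same amount to each so that the sum becomes $T$. Subdivide the interval into consecutive pieces of these lengths, and attach the $z_i$ to the division points. The two components of the piecewise affine interpolant then have Lipschitz constants at most $\alpha'$ and $\beta'$. The mesh is as small as we please if $N$ is large.

Choose $\eta_k\in(0,1)$ with $\prod_{k\ge1}(1+\eta_k)/(1-\eta_k)\le1+\varepsilon$, and put $B_k=\prod_{1\le i\le k}74/\eta_i^2$. Let $\delta_0=1$. For $k\ge1$ choose $\delta_k>0$ such that

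$$B_{k+1}\delta_k\le\tfrac12B_k\delta_{k-1},\qquad\omega(d)\ge B_{k+2}\,d\quad\text{for }0<d\le\delta_k.$$

Start from the segment joining the two given points. At stage $k$, refine every interval of the current partition, with $\eta=\eta_k$ and mesh at most $\delta_k$. We obtain polygonal curves $(y_k,y_k^*)$ with vertices in $G(\partial f)$, each agreeing with its predecessor at the earlier division points, such that

$$\operatorname{Lip}y_k\le(1+\varepsilon)\alpha_0,\qquad\operatorname{Lip}y_k^*\le B_k\beta_0.$$

Since $\|y_{k+1}^*-y_k^*\|_\infty\le2B_{k+1}\beta_0\delta_k$, the $y_k^*$ converge uniformly to a curve $x^*$ with

$$\|x^*-y_k^*\|_\infty\le4B_{k+1}\beta_0\delta_k.$$

Likewise the $y_k$ converge uniformly to a curve $x$ with $\operatorname{Lip}x\le(1+\varepsilon)\alpha_0$. The division points are dense and $G(\partial f)$ is closed, so $(x,x^*)$ lies in $G(\partial f)$.

If $d=|s-s'|$ and $\delta_k<d\le\delta_{k-1}$, then

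$$\|x^*(s)-x^*(s')\|\le B_k\beta_0d+8B_{k+1}\beta_0\delta_k\le9B_{k+1}\beta_0d.$$

For $k\ge2$ this is at most $9\beta_0\omega(d)$. For $k=1$ it is at most $C\beta_0\omega(d)$, because $B_2$ depends only on $\varepsilon$ and $d/\omega(d)$ is bounded.

Estimate (2.9) is symmetric in the two components when $\lambda$ is replaced by $1/\lambda$. The same argument therefore proves the last assertion of the theorem. ∎

REMARK. The derivation of (3.8) is valid for every $\eta>0$. With $\eta=6$ it shows that, in any Banach space, two points of $G(\partial f)$ are joined by finite sequences in the graph with arbitrarily small steps and total length at most seven times their distance. In finite dimensions, compactness then yields a rectifiable curve with the same bound, whatever the dimension and the norm. Theorem A thus comes from a failure of compactness, and has no finite-dimensional counterpart in which lengths become large. We do not know whether a subdifferential graph can fail to be connected by rectifiable curves when $E$ is reflexive. Sets which meet curves in measure zero are also known to behave exceptionally in spaces containing $\ell_1$; see [8].
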